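# A Varentropy Perspective on Anisotropic Noise Schedules for Diffusion Models with Finite-Alphabet Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a matrix-valued noise schedule can reduce the discretization error of a diffusion model with the optimal denoiser. For a Gaussian source in dimension $L$, Sun, Poor and Zhang found that their optimal anisotropic schedule leaves a Kullback-Leibler (KL) divergence of order $L/N^2$ after $N$ deterministic steps, and gains nothing when the covariance is a multiple of the identity. Finite-alphabet sources behave differently. For every source on a $1$-separated set of radius $R$, we construct a schedule under which the same sampler, followed by rounding, has total variation error at most $(1+\sqrt V)/N$ up to logarithms in $LRN$, where $V$ is the varentropy. Once $N$ exceeds a polylogarithmic threshold, a stochastic sampler attains the same rate in path-space KL divergence plus decoding error. For large $V\le L^2/64$ and $\sqrt V\le N\le e^{\sqrt V/300}$, we prove a worst-case lower bound of order $\sqrt V/N$ on the latter quantity. It covers all linear Gaussian forward processes and all Gaussian reverse kernels with state-independent covariance. Finally, on a finely quantized white Gaussian source, the deterministic sampler needs $\Omega(\sqrt L)$ steps under every scalar schedule, and polylogarithmically many under ours. Our schedules use exponentially small noise levels, and the results count denoiser evaluations rather than running time.

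## I. Introduction

Diffusion models (DMs) [1]–[3] generate data by reversing a process that turns the source into Gaussian noise. Each reverse step evaluates a denoiser once, so the cost of sampling is measured by the number of steps $N$. The noise schedule determines what accuracy these steps achieve. It is usually scalar, but anisotropic schedules, which treat different directions differently, have been learned from data [5], [6] and analyzed [7].

Sun, Poor and Zhang [4] optimize the schedule for a Gaussian source in $\mathbb R^L$. Among schedules that are diagonal in the covariance eigenbasis, their anisotropic tangent law minimizes the dominant term of the KL divergence of the deterministic sampler. The minimum is $\pi^4L/(64N^2)$, which calls for about $\sqrt L$ steps. If the covariance is a multiple of the identity, a scalar schedule already attains it [4, Cors. 2 and 3]. For scalar schedules, they also show that the Gaussian source asymptotically minimizes a path-space KL divergence under a covariance constraint [4, Thm. 3]. They therefore regard the Gaussian discrepancy as a floor for general sources. Their theorems leave open what an anisotropic schedule can do for a non-Gaussian source.

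Known guarantees for general sources involve a dimension or an entropy. Up to logarithms, scalar schedules give KL divergence $L/N$ for the stochastic sampler [8] and total variation (TV) distance $L/N$ for the deterministic one [9]. An intrinsic dimension can replace $L$ [10]. For stochastic sampling of a discrete source, so can the Shannon entropy $H$ [11]; see also the source-dependent schedules of [12]. With arbitrary algorithms that query approximate isotropic scores of an unknown source, the worst-case complexity is $\sqrt L$ up to logarithms [13], [14].

In this paper, we show that anisotropy replaces these parameters, for finite-alphabet sources, by the standard deviation $\sqrt V$ of the information content $-\log q(X)$. The schedule exposes only a random projection of the source, of rank roughly $\sqrt V$. With the optimal denoiser and a final rounding, the anisotropic sampler of [4] then has TV error $(1+\sqrt V)/N$, up to logarithms in $L$, $N$ and the radius of the alphabet (Theorem 1). For example, the uniform distribution on *any* subset of $\{0,1\}^L$ is sampled to constant accuracy in polylogarithmically many steps, even if its entropy is of order $L$. A stochastic sampler attains the same rate in path space.

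We next ask whether a better matrix schedule exists. For Gaussian reverse kernels with state-independent covariance, and over the parameter range stated in the abstract, the path-space rate $\sqrt V/N$ cannot be improved (Theorem 2). The hard source is fixed first, and the forward process may then be tailored to it with arbitrary non-commuting matrices. We also show that the gain is due to anisotropy. On a quantized white Gaussian source, the deterministic sampler needs $\Omega(\sqrt L)$ steps under every scalar schedule, although $V=0$ (Theorem 3).

Several ingredients come from earlier work. Linear observations as a forward process appear in [15]. Our projection estimates are real-valued analogues of the leftover hash lemma [16] and of information-spectrum bounds [17]. They are related to uniform generation by hashing [18] and to all-or-nothing transitions in random linear regression [19]. The idea of spending steps near a critical noise level appears for random codes in [20], and random codes also underlie the lower bounds of [13], [14]. Our one-step estimates follow the density-ratio method of [9], [10] and the information identities used in [11], [21]. To our knowledge, the varentropy rate, the converse over all matrix schedules, and the separation are new.

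Section II fixes the model. Section III constructs and analyzes the schedule, Section IV proves the converse, and Section V treats the quantized Gaussian source. Section VI concludes, and the appendices contain the deferred proofs.

*Notation:* Logarithms are natural. We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds with absolute constants. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. The density of $\mathcal N(0,\eta^2I)$ is $\varphi_\eta$, and $\varphi=\varphi_1$. The image of $\rho$ under a map $T$ is $T_\#\rho$. The Hellinger distance, $d_H(f,g)^2=\int(\sqrt f-\sqrt g)^2$, satisfies $d_H^2\le D_{\rm KL}$ and $d_H^2\le\|f-g\|_1\le 2d_H$.

## II. Preliminaries

### A. Finite-Alphabet Sources and Their Basic Properties

An *$(L,R)$-source* is a probability mass function $q$ on a finite set $\mathcal X\subset\mathbb R^L$ whose points have norm at most $R$, where $R\ge1$, and pairwise distances at least $1$. Every finitely supported source has this form after scaling. For $X\sim q$, define
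$$\iota(x)=-\log q(x),\qquad H=\mathbb E\,\iota(X),\qquad V=\operatorname{Var}\iota(X).$$
Given $N\ge2$, we put
$$K=LRN,\qquad \Lambda=200\log K.$$
A volume comparison gives $|\mathcal X|\le(2R+1)^L$, and $\Pr[\iota(X)>\log|\mathcal X|+u]\le e^{-u}$. Hence
$$H\le L\log(2R+1)\lesssim K,\qquad \sqrt V\le\log|\mathcal X|+\sqrt2\le L\Lambda. \tag{1}$$

### B. Anisotropic Diffusion Models

An *anisotropic schedule* consists of positive semidefinite matrices $(\alpha_j,\sigma_j)_{j=0}^N$, all diagonal in one orthonormal basis, with $\sigma_j$ invertible for $j\ge1$. The signal-to-noise ratio of each mode is nonincreasing in $j$, and the boundary values are $(\alpha_0,\sigma_0)=(I,0)$ and $(\alpha_N,\sigma_N)=(0,I)$. The schedule is *scalar* if all the matrices are multiples of $I$.

The noisy state is $x_j=\alpha_jX+\sigma_j\epsilon$ with $\epsilon\sim\mathcal N(0,I)$, and the optimal denoiser is $D_j(x)=\mathbb E[X\mid x_j=x]$. The *deterministic sampler* draws $\hat x_N\sim\mathcal N(0,I)$ and iterates
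$$\hat x_{j-1}=\alpha_{j-1}D_j(\hat x_j)+\sigma_{j-1}\sigma_j^{-1}\bigl(\hat x_j-\alpha_jD_j(\hat x_j)\bigr). \tag{2}$$
This is [4, Eq. (7)], written so that it remains defined for singular $\alpha_j$. We round $\hat x_0$ to a nearest point of $\mathcal X$ and denote the resulting law by $\hat p$.

### C. Stochastic Formulation

A *Gaussian forward chain* is a process $x_0=X$, $x_j=M_jx_{j-1}+n_j$ for $1\le j\le N$. The matrices $M_j$ and the dimensions are arbitrary. The $n_j$ are centered Gaussian vectors, independent of each other and of $X$, and $n_1$ is nondegenerate.

A *Gaussian sampler* draws $\hat x_N$ from a Gaussian law, draws $\hat x_{j-1}\sim\mathcal N(f_j(\hat x_j),\Sigma_j)$ for $j=N,\dots,2$, and outputs $g(\hat x_1)$. The maps $f_j$ and $g$ are arbitrary, but the covariances $\Sigma_j$ do not depend on the state. This class contains the sampler of [2] and the piecewise stochastic differential equation of [4, Eq. (11)] observed on its grid.

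Let $\mathbb Q$ and $\hat{\mathbb P}$ be the laws of $(x_j)_{j=1}^N$ and $(\hat x_j)_{j=1}^N$. The *path-space discrepancy* is
$$\mathcal D=D_{\rm KL}(\mathbb Q\,\|\,\hat{\mathbb P})+\Pr[g(x_1)\ne X]. \tag{3}$$
By Pinsker's inequality, the output law is within $\sqrt{\mathcal D/2}+\mathcal D$ of $q$ in TV distance.

## III. Discrepancy Analysis under a Hashing Schedule

We first show that a random projection of the source is nontrivial only near two noise levels. We then bound the error of one reverse step, and place the steps near those two levels.

### A. Fisher Information of the Projected Source

Let $G$ be an $m\times L$ matrix of independent standard Gaussian entries, with $m\le L$. Write $G=O\alpha$, where $\alpha=(G^\top G)^{1/2}$ and $OO^\top=I_m$, and put $P=O^\top O$. Given levels $\lambda_{N-1}\le\dots\le\lambda_1$, consider the schedule
$$\alpha_j=\alpha,\qquad \sigma_j=e^{-\lambda_j}P+(I-P),\qquad 1\le j\le N-1. \tag{4}$$
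The component $(I-P)x_j$ is pure noise, and our samplers leave it unchanged until the last step. The component $Ox_j$ is distributed as $Y_{\lambda_j}$, where
$$Y_\lambda=GX+\eta Z,\qquad \eta=e^{-\lambda},\qquad Z\sim\mathcal N(0,I_m).$$
In the corresponding forward chain, independent noise is added to $Ox_j$ between levels, and $x_N$ is fresh noise.

For fixed $G$, let $\rho_\lambda$ be the density of $Y_\lambda$. Tweedie's formulas give
$$\hat z(y):=\mathbb E[Z\mid y]=-\eta\nabla\log\rho_\lambda(y),\qquad \Gamma(y):=\operatorname{Cov}(Z\mid y)=I+\eta^2\nabla^2\log\rho_\lambda(y).$$
Define
$$k(\lambda)=\mathbb E|\hat z|^2=m-\mathbb E\operatorname{tr}\Gamma,\qquad b^-(\lambda)=\mathbb E\|\Gamma-I\|_F^2,\qquad b^+(\lambda)=\mathbb E\|\Gamma\|_F^2.$$
Thus $k=\eta^2J\in[0,m]$, where $J$ is the Fisher information of $\rho_\lambda$. In the variable $t=\eta^2$, the differential entropy $h$ satisfies $dh/dt=J/2$, and $dJ/dt=-\mathbb E\|\nabla^2\log\rho_\lambda\|_F^2$ [22]. In the variable $\lambda$, these identities become
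$$h'=-k,\qquad b^-=k+\tfrac12k',\qquad b^+=m-k+\tfrac12k'. \tag{5}$$

For $\mathcal A\subseteq\mathcal X$, put
$$\rho_\lambda^{\mathcal A}(y)=\sum_{x\in\mathcal A}q(x)\varphi_\eta(y-Gx),\qquad \theta^{\mathcal A}(\lambda)=\eta^2\|\Delta\rho_\lambda^{\mathcal A}\|_1.$$
A bar denotes the average over $G$.

**Proposition 1 (Information Spectrum Bounds).** *Let $q$ be an $(L,R)$-source.*

*(a) If $\lambda\ge\Lambda$ and $\iota\ge m(\lambda+\Lambda+1)$ on $\mathcal A$, then*
$$\bar k(\lambda)\le m\,q(\mathcal A^c)+O(K^{-7}),\qquad \bar\theta^{\mathcal A}(\lambda)\lesssim K^{-7}.$$

*(b) For any $\lambda$, let $\pi_\lambda=\Pr[\iota(X)>m(\lambda-\Lambda)]$. Then $m-\bar k(\lambda)\le2m\pi_\lambda+O(K^{-7})$. Moreover, on average over $G$, rounding $\mathbb E[X\mid Y_\lambda]$ fails to return $X$ with probability at most $\pi_\lambda+O(K^{-7})$.*

*Proof sketch:* For (a), we condition on all rows of $G$ but one and apply a second-moment hashing estimate to the remaining row. For (b), we average the posterior odds against $X$ over $G$. The full proof is in Appendix A.

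The projected source therefore looks like a point for $\lambda\ll0$, like a smooth density for $0\ll\lambda\ll H/m$, and like isolated atoms for $\lambda\gg H/m$. The middle range can be very long, but the score carries almost no signal there.

### B. One-Step Discrepancy

Consider a step from $\lambda$ to $\lambda'=\lambda+\tau$, and put $r=e^{-\tau}$. On the projected state, (2) is the map
$$T(y)=y-(1-r)\eta\,\hat z(y).$$
For stochastic sampling we use the kernels
$$\mathcal N\bigl(y-(1-r^2)\eta\,\hat z(y),\,v^\pm I\bigr),\qquad v^-=(1-r^2)\eta^2,\quad v^+=r^2v^-, \tag{6}$$
which are the two variance choices of [2]. Let $\mathrm{KL}^\pm$ be the expected KL divergence between the true reverse kernel and (6).

**Proposition 2 (One-Step Bounds).** *Fix $G$ and $\mathcal A\subseteq\mathcal X$. Put $\mathcal E=\mathrm{TV}(T_\#\rho_\lambda,\rho_{\lambda'})$ and $\Theta=\theta^{\mathcal A}(\lambda)+\int_\lambda^{\lambda'}\theta^{\mathcal A}$. If $0\le\tau\le2$, then*
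$$\mathcal E\lesssim\tau^2\bigl(m\,q(\mathcal A^c)+k(\lambda)+b^-(\lambda)\bigr)+\Theta, \tag{7}$$
$$\mathcal E\lesssim\tau^2\bigl(m-k(\lambda)+b^+(\lambda)\bigr), \tag{8}$$
$$\mathrm{KL}^\pm\lesssim\tau\int_\lambda^{\lambda'}b^\pm. \tag{9}$$
*For every $\tau\ge0$,*
$$\mathcal E\le\sqrt{m\,b^-(\lambda)}+q(\mathcal A^c)+\Theta,\qquad \mathrm{KL}^-\le\int_\lambda^{\lambda'}k. \tag{10}$$

*Proof sketch:* Jensen's inequality bounds the density ratio along $T$, and its first-order term cancels against the Jacobian. The KL bounds follow from (5). See Appendix B.

### C. Hashing Schedule

Suppose that $N\ge16000\log^2K$, and set
$$m=\max\{1,\lceil\sqrt V/\Lambda\rceil\},\qquad \lambda_*=\frac Hm,\qquad n=\frac N{8\log N},\qquad s(\lambda)=\Lambda+\min\{|\lambda|,|\lambda-\lambda_*|\}.$$
Then $m\le L$ by (1), and $n\ge10\Lambda$. The set
$$\mathcal I=\{\lambda\ge-\Lambda:\ s(\lambda)\le n\}$$
consists of one or two intervals, and $\int_{\mathcal I}d\lambda/s\le4\log N$.

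Divide each interval into the least number of cells on which $\int n\,d\lambda/s$ takes a common value at most $1$. This value is at least $1/2$, and there are at most $N/2+2\le N-1$ cells. Each cell has length $\asymp s/n$, and at most $1$.

Choose one level uniformly in each cell, independently of $G$. Repeat a level if necessary to obtain $N-1$ levels; a repeated level gives an identity step. We call the resulting schedule (4) the *hashing schedule*. Its law depends on the source only through $L$, $R$, $H$ and $V$.

The stochastic sampler starts the projected state from $\mathcal N(G\,\mathbb EX,e^{-2\lambda_{N-1}}I)$, as (2) does. It uses $v^-$ for steps from $\lambda\le\lambda_*$ and $v^+$ otherwise. Its output is the rounded posterior mean.

**Theorem 1 (Varentropy Bound).** *Let $q$ be an $(L,R)$-source, and let $N\ge16000\log^2K$. Under the hashing schedule with the optimal denoiser, the deterministic and stochastic samplers satisfy*
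$$\mathbb E\bigl[\mathrm{TV}(q,\hat p)+\mathcal D\bigr]\lesssim\frac{(\sqrt V+\log K)\log^3K}{N},$$
*where the expectation is over the schedule. In particular, some fixed schedule satisfies this bound.*

*Proof.* By data processing and the triangle inequality, $\mathrm{TV}(q,\hat p)$ is at most the sum of the initialization error, the one-step errors $\mathcal E$, and the decoding error. The chain rule gives the corresponding decomposition of $\mathcal D$.

We first bound the Fisher information. Put $\omega=\Lambda^2/s^2$. All levels below lie in $[-\Lambda,\lambda_*+n]$, where $\omega\gtrsim K^{-2}$ by (1). Define
$$\mathcal A_\lambda=\{x:\iota(x)\ge m(\lambda+2\Lambda)\}\quad\text{if }4\Lambda<\lambda<\lambda_*-4\Lambda,$$
and $\mathcal A_\lambda=\emptyset$ otherwise. Within distance $4\Lambda$ of $\{0,\lambda_*\}$ we have $\omega\ge1/25$. Elsewhere we apply Chebyshev's inequality with $V\le m^2\Lambda^2$. Together with Proposition 1, this gives
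$$\begin{aligned}m\,q(\mathcal A_\lambda^c)+\bar k(\lambda)&\lesssim m\omega(\lambda)&&(\lambda\le\lambda_*+4\Lambda),\\ m\pi_\lambda+m-\bar k(\lambda)&\lesssim m\omega(\lambda)&&(\lambda\ge\lambda_*-4\Lambda).\end{aligned} \tag{11}$$
The function $s$ changes by a bounded factor over intervals of bounded length. Integrating (5) therefore yields
$$\int_\lambda^{\lambda+1}\bar b^-\lesssim m\omega(\lambda)\quad(\lambda\le\lambda_*+3),\qquad \int_\lambda^{\lambda+1}\bar b^+\lesssim m\omega(\lambda)\quad(\lambda\ge\lambda_*-3). \tag{12}$$

Next, a step between adjacent cells has $\tau\le2$ and $\tau\lesssim s/n$. We apply (7) with $\mathcal A_\lambda$ if $\lambda\le\lambda_*$, and (8) otherwise. By Proposition 1(a), the terms $\Theta$ contribute $O(NK^{-7})$ in total. Each starting level is uniform on a cell of length $\asymp s/n$. By (11) and (12), the expected sum of the other terms is thus at most a constant times
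$$\int_{\mathcal I}\frac sn\,(m\omega+\bar b^\pm)\,d\lambda\lesssim\frac{m\Lambda^2}{n}\int_{\mathcal I}\frac{d\lambda}s\lesssim\frac{m\Lambda^2\log N}{n}, \tag{13}$$
where the sign is the one used for the step. By (9), the same bound holds for the KL divergences.

If $\mathcal I$ has two components, one long step crosses the gap, from $\lambda$ to $\lambda'$ say. Both levels lie in $(4\Lambda,\lambda_*-4\Lambda)$ and have $s\asymp n$, and the starting cell has length $\asymp1$. We apply (10) with $\mathcal A_{\lambda'}$. By (11), (12) and Proposition 1(a),
$$\mathbb E\,\mathcal E\lesssim\frac{m\Lambda}n+\frac{\Lambda^2}{n^2}+K^{-6},\qquad \mathbb E\,\mathrm{KL}^-\lesssim m\Lambda^2\int_{n-1}^\infty\frac{du}{u^2}\lesssim\frac{m\Lambda^2}n.$$

It remains to treat the two ends. The first level is at most $1-\Lambda$. By convexity, the initial KL divergence is at most $\frac12e^{2-2\Lambda}\mathbb E|G(X-\mathbb EX)|^2$, whose average is $O(mR^2K^{-400})$. Pinsker's inequality makes the initial TV error negligible as well. The last level exceeds $\lambda_*$ and has $s\asymp n$. By Proposition 1(b) and (11), the decoding error is $O(\Lambda^2/n^2+K^{-7})$.

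All these terms are dominated by the right side of (13), which is $8m\Lambda^2\log^2N/N$. Since $m\Lambda\le\sqrt V+\Lambda$, the theorem follows. ∎

**Corollary 1.** *With the optimal denoiser and a suitable anisotropic schedule, the rounded sampler (2) reaches TV error $\varepsilon\in(0,1/2)$ in:*

*(a) $O(\varepsilon^{-1}\log^4(LB/\varepsilon))$ steps, for the uniform distribution on any subset of $\{0,\dots,B\}^L$;*

*(b) $C\sqrt L\,\varepsilon^{-1}\log^4(L/\varepsilon)$ steps, for any source with independent coordinates in a fixed finite subset of $\mathbb R$, where $C$ depends on that subset.*

*Proof.* In (a), $V=0$ and $R=B\sqrt L$. In (b), both $V$ and $R^2$ are at most a constant times $L$ after scaling. ∎

## IV. Converse for Arbitrary Matrix Schedules

We now show that the factor $\sqrt V$ is necessary in path space. The argument has two parts. First, there is a source for which no linear Gaussian observation is likely to leave the posterior probability of $X$ at an intermediate value. Second, an accurate Gaussian step makes appreciable progress toward identifying $X$ only at such intermediate values.

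**Proposition 3 (Uniform Anti-Concentration).** *There is an absolute constant $S_0$ such that, whenever $S_0\le S\le L/8$, some source $q$ on $\{\pm1\}^L$ has the following properties. Its varentropy is at most $S^2$, and $\max_xq(x)\le1/2$. For every matrix $A$ with $L$ columns and every integer $|u|\le S$, the observation $Y=AX+Z$ with standard Gaussian $Z$ satisfies*
$$\Pr\Bigl[u\le\log\frac{q(X\mid Y)}{1-q(X\mid Y)}\le u+1\Bigr]\le\frac{11}S.$$

*Proof sketch:* We give the vertices independent random weights whose size-biased logarithm is uniform on an interval of length $S$. For fixed $A$, the bound holds on average. The failure probability is doubly exponentially small in $L$, which permits a union bound over a net of all matrices. See Appendix C.

We measure progress by the convex, continuously differentiable function
$$\Phi(p)=\begin{cases}0,&0\le p\le1/2,\\(p-1/2)^2,&1/2\le p\le3/4,\\(p-5/8)/2,&3/4\le p\le1.\end{cases}$$

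**Proposition 4 (Progress of One Observation).** *Let $U$ be drawn from a finite mixture $\rho=\sum_xp(x)\varphi(\cdot-a_x)$, and let $p'$ be the posterior of the index given $U$. For any vector $f$, put $\delta=d_H(\rho,\mathcal N(f,I))$. Then, uniformly in the dimension,*
$$\sum_x\bigl[\mathbb E\,\Phi(p'(x))-\Phi(p(x))\bigr]\lesssim\delta^2+\delta\cdot\mathbf 1\{p(x)\in[3/8,7/8]\text{ for some }x\}.$$

*Proof sketch:* An atom of intermediate mass has posterior variance $O(\delta)$. The other atoms contribute only through large jumps, which a sixth-moment bound of order $\delta^2$ controls. See Appendix D.

**Theorem 2 (Converse).** *There are absolute constants $c,V_0>0$ with the following property. If $V_0\le V\le L^2/64$, there is a source on $\{\pm1\}^L$ of varentropy at most $V$ for which every Gaussian forward chain and every Gaussian sampler with $N\le e^{\sqrt V/300}$ steps satisfy*
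$$\mathcal D\ge c\min\{1,\sqrt V/N\}.$$

*Proof.* Take the source of Proposition 3 with $S=\sqrt V$. We may assume that the decoding error in (3) is at most $1/10$.

We first pass to innovations. Given $X$ and $x_{j+1},\dots,x_N$, the state $x_j$ has a Gaussian law $\mathcal N(E_jX+F_jx_{j+1},C_j)$ with deterministic matrices, where the term $F_jx_{j+1}$ is absent for $j=N$. Since $n_1$ is nondegenerate, the laws of the chain started from different points of $\mathbb R^L$ are mutually absolutely continuous. Hence the range of $E_j$ lies in that of $C_j$. Whitening $x_j-F_jx_{j+1}$ on the range of $C_j$, for $j=N,\dots,1$, gives equivalent observations
$$U_i=A_iX+Z_i,\qquad i=1,\dots,N,$$
with independent standard Gaussian noises. The sampler's kernel for $U_i$ is Gaussian, with a mean that depends on the history and a covariance that does not. By the chain rule and data processing, the expected KL divergences of these kernels sum to at most $\mathcal D$.

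Let $p_i$ be the posterior of $X$ given $U_1,\dots,U_i$, and put
$$\Psi_i=\tfrac{16}3\,\mathbb E\sum_x\Phi(p_i(x))=\tfrac{16}3\,\mathbb E\,\Phi(\max_xp_i(x))\in[0,1].$$
This sequence is nondecreasing, and $\Psi_0=0$. Also $\Psi_N\ge\frac83(\frac9{10}-\frac58)>0.7$, because $\mathbb E\max_xp_N(x)\ge9/10$.

We can arrange that $\Psi_{i_*}=1/2$ for some $i_*$, at the cost of one extra step. At the step where $\Psi$ crosses $1/2$, adjoin an independent standard Gaussian $Z'$ under both laws, and replace $U_i$ by the two observations
$$\sqrt a\,U_i+\sqrt{1-a}\,Z',\qquad \sqrt{1-a}\,U_i-\sqrt a\,Z'.$$
They have signal matrices $\sqrt aA_i$ and $\sqrt{1-a}A_i$ and independent standard noises. The sampler still has Gaussian kernels with deterministic covariances, and the total KL divergence is unchanged. By continuity, some $a\in[0,1]$ makes the intermediate value of $\Psi$ equal to $1/2$.

Fix $i\ge i_*$. Then $\Pr[\max_xp_i(x)>1/2]\ge1/2$, and so $\Pr[p_i(X)>1/2]\ge1/4$. By Proposition 3, the log-odds of $p_i(X)$ lie in $[0,\lfloor S/88\rfloor]$ with probability at most $1/8$. Thus, for large $S$, with probability at least $1/8$ the posterior has an atom of mass at least $1-e^{-S/100}$. On such a history, the conditional law of $U_{i+1}$ is within squared Hellinger distance $2e^{-S/100}$ of a Gaussian law with covariance $I$.

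Let $\mathcal N(f,\Sigma)$ be the sampler's kernel for $U_{i+1}$, and let $\kappa_i$ be its expected KL divergence. On at least one of these histories, its squared Hellinger error is at most $8\kappa_i$. Consequently, some deterministic vector $v$ satisfies
$$d_H\bigl(\mathcal N(0,\Sigma),\mathcal N(v,I)\bigr)^2\lesssim\kappa_i+e^{-S/100}.$$
For any history, let $\delta_i$ be the Hellinger distance between the conditional law of $U_{i+1}$ and $\mathcal N(f+v,I)$. Since $\Sigma$ is the same for all histories, $\mathbb E\delta_i^2\lesssim\kappa_i+e^{-S/100}$. Summing over the at most $N$ steps after $i_*$ gives
$$W:=\sum_{i\ge i_*}\mathbb E\delta_i^2\lesssim\mathcal D+Ne^{-S/100}. \tag{14}$$

Finally, the probability that $p_i$ has an atom of mass in $[3/8,7/8]$ is at most $\frac83\Pr[p_i(X)\in[3/8,7/8]]$, which is $O(1/S)$ by Proposition 3. Proposition 4 and the Cauchy-Schwarz inequality now give
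$$0.2\le\sum_{i\ge i_*}(\Psi_{i+1}-\Psi_i)\lesssim W+\sqrt{WN/S}.$$
Hence $W\gtrsim\min\{1,S/N\}$. For $N\le e^{S/300}$, the last term of (14) is at most $e^{-S/300}/N$, and it can be absorbed when $V_0$ is large. ∎

**Corollary 2 (Minimax Rate).** *Let $\mathcal D^*$ be the supremum, over sources on $\{\pm1\}^L$ of varentropy at most $V$, of the infimum of $\mathcal D$ over $N$-step Gaussian forward chains and Gaussian samplers. Put $K=L^{3/2}N$. If $V_0\le V\le L^2/64$ and $\max\{\sqrt V,16000\log^2K\}\le N\le e^{\sqrt V/300}$, then*
$$\frac{\sqrt V}N\lesssim\mathcal D^*\lesssim\frac{\sqrt V}N\log^4K.$$

This follows at once from Theorems 1 and 2. In this range, non-commuting matrices and auxiliary dimensions improve the worst case over the hashing schedule by logarithmic factors at most.

## V. Example: The Quantized Gaussian Source

Let $F$ be the standard normal distribution function, and put $B=L^{20}$. Let $q_L$ have $L$ independent coordinates, each uniform on the points $F^{-1}((b-\frac12)/B)$, $1\le b\le B$. This is $\mathcal N(0,I)$ quantized into equiprobable cells with $O(\log L)$ bits per coordinate. Its covariance is a multiple of the identity.

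**Theorem 3 (Scalar versus Anisotropic Schedules).** *For sufficiently large $L$ and $2\le N\le L$, consider the rounded sampler (2) for $q_L$ with the optimal denoiser.*

*(a) Some anisotropic schedule has $\mathrm{TV}(q_L,\hat p)\lesssim(\log L)^4/N$.*

*(b) Every scalar schedule has $\mathrm{TV}(q_L,\hat p)\gtrsim\min\{1,\sqrt L/N\}$.*

*Proof.* After multiplication by $B$, the source is an $(L,L^{21})$-source with $V=0$. Theorem 1 gives (a), which is trivial when $N$ is below the threshold of that theorem.

For (b), the sampler and the rounding act on each coordinate separately. We may assume $\alpha_j>0$ for $j<N$, since removing redundant pure-noise levels only decreases $N$. Put $\eta_j=\sigma_j/\alpha_j$, and let $y_j$ be one coordinate of $\hat x_j/\alpha_j$. With $z\sim\mathcal N(0,1)$,
$$y_{N-1}=\eta_{N-1}z,\qquad y_{j-1}=r_jy_j+(1-r_j)D_{\eta_j}(y_j),\qquad r_j=\eta_{j-1}/\eta_j\in[0,1],$$
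where $D_\eta$ is the scalar posterior mean at noise level $\eta$. Appendix E proves that, for all $\eta>0$,
$$\Bigl|D_\eta(y)-\frac y{1+\eta^2}\Bigr|\lesssim B^{-1/5}=L^{-4}\qquad\text{if }|y|\le2\sqrt{1+\eta^2}. \tag{15}$$

Let $y_j^G$ follow the same recursion with the Gaussian denoiser $y/(1+\eta^2)$. Write $\eta_j=\tan\vartheta_j$ and $\vartheta_N=\pi/2$. Each step multiplies $y_j^G\cos\vartheta_j$ by $\cos(\vartheta_j-\vartheta_{j-1})$, which is the product formula of [4, Prop. 1] in angular form. Hence $|y_j^G|\le|z|\sqrt{1+\eta_j^2}$. Since $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$,
$$|y_0^G|=|z|\prod_{j=1}^N\cos(\vartheta_j-\vartheta_{j-1})\le|z|e^{-\pi^2/(8N)}\le|z|e^{-1/N}.$$
The Gaussian update is $1$-Lipschitz. Induction with (15) therefore gives $|y_j-y_j^G|\lesssim NL^{-4}\le L^{-3}$ for $|z|\le3/2$.

If $|z|\le1+1/(2N)$, it follows that $|y_0|\le e^{-1/(2N)}+O(L^{-3})$. Rounding moves $y_0$ by $O(1/B)$, so the output lies in $[-1,1]$ for large $L$. An output coordinate thus falls in $[-1,1]$ with probability at least $\Pr[|z|\le1]+c'/N$, for an absolute $c'>0$. A source coordinate does so with probability $\Pr[|z|\le1]+O(1/B)$. The numbers of coordinates in $[-1,1]$ are then binomial with $L$ trials and parameters differing by $\gtrsim1/N$. Their TV distance is $\gtrsim\min\{1,\sqrt L/N\}$. ∎

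Under scalar schedules, this source needs at least the order of $\sqrt L$ steps found for the Gaussian source in [4]. An anisotropic schedule, which cannot lower the dominant error term of the white Gaussian source in [4], reduces the number to $O(\log^4L)$ at constant accuracy. No theorem of [4] is contradicted, but the Gaussian discrepancy is not a floor for anisotropic sampling of general sources.

## VI. Conclusion

For finite-alphabet sources and the optimal denoiser, a schedule built from a random projection has error $(1+\sqrt V)/N$ up to logarithms. In path space, this rate is optimal in the worst case for Gaussian samplers with state-independent covariance, over the range of Corollary 2.

The results have two limitations. The schedule reaches noise levels below $e^{-H/m}$, and its denoiser can be hard to compute; for $m=1$ on the hypercube, it solves a subset-sum problem. Also, the converse concerns the path-space discrepancy only. Whether $\sqrt V$ is necessary for the terminal TV error of (2) under all matrix schedules remains open, as does the best rate for schedules with polynomially bounded dynamic range.

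## Appendix A: Proof of Proposition 1

*Part (a).* Let $k^{\mathcal A}(\lambda)=\eta^2\int|\nabla\rho_\lambda^{\mathcal A}|^2/\rho_\lambda^{\mathcal A}$. We claim that
$$\bar k^{\mathcal A}(\lambda)\lesssim K^{-15}\qquad\text{if }\lambda\ge\Lambda\text{ and }\iota\ge m(\lambda+\Lambda)\text{ on }\mathcal A. \tag{16}$$
By symmetry, it suffices to treat the last coordinate. Write $\rho=\rho_\lambda^{\mathcal A}$ and $y=(y',y_m)$. Let $g$ be the last row of $G$ and $G'$ the remaining rows. For $x\in\mathcal A$, put
$$\mu_{y'}(x)=q(x)\varphi_\eta(y'-G'x)\le\eta e^{-m\Lambda},\qquad \nu(y')=\sum_{x\in\mathcal A}\mu_{y'}(x).$$
For $m=1$, the factor $\varphi_\eta(y'-G'x)$ and the integrals over $y'$ are omitted.

A Gaussian convolution and the separation of $\mathcal X$ give
$$\eta^2\,\mathbb E_g\int(\partial_m\rho)^2dy_m=\frac{\eta^2}{\sqrt{2\pi}}\sum_{x,x'\in\mathcal A}\frac{\mu_{y'}(x)\mu_{y'}(x')}{(|x-x'|^2+2\eta^2)^{3/2}}\le\eta^2\nu^2+e^{-m\Lambda}\nu.$$
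Let $\zeta=e^{-\Lambda/3}$ and $\mathcal G=\{y:\rho(y)\ge\zeta\nu(y'),\ \nu(y')\ge\zeta^m\}$. The function $\nu$ does not depend on $g$, and $\int\nu\le1$. Therefore
$$\eta^2\,\mathbb E_g\int_{\mathcal G}\frac{(\partial_m\rho)^2}\rho\le\frac1\zeta\int_{\{\nu\ge\zeta^m\}}(\eta^2\nu+e^{-m\Lambda})\,dy'\le\frac{\eta^2+e^{-m\Lambda}\zeta^{-m}}\zeta\le2\zeta.$$

Consider the centered cube of side $\zeta^{-1/2}$. Inside it, each of the two conditions defining $\mathcal G$ fails on a set of $\rho$-mass at most $\sqrt\zeta$. By Chebyshev's inequality, the average mass outside it is at most $8mR^2\zeta$. Thus $\mathbb E_G\,\rho(\mathcal G^c)\le10mR^2\sqrt\zeta$.

Since $\eta\,\partial_m\rho/\rho=-\mathbb E[Z_m\mid Y_\lambda=y,X\in\mathcal A]$, the Jensen and Cauchy-Schwarz inequalities give
$$\eta^2\int_{\mathcal G^c}\frac{(\partial_m\rho)^2}\rho\le\mathbb E\bigl[Z_m^2;\ X\in\mathcal A,\ Y_\lambda\notin\mathcal G\bigr]\le\sqrt{3\rho(\mathcal G^c)}.$$
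Summing over the coordinates yields $\bar k^{\mathcal A}\lesssim m^{3/2}Re^{-\Lambda/12}\le K^{-15}$, which is (16).

Fisher information is convex and homogeneous of degree one, hence subadditive. It follows that $k\le k^{\mathcal A}+m\,q(\mathcal A^c)$, which proves the first assertion.

For the second, put $\tilde\eta=\eta/\sqrt2=e^{-\tilde\lambda}$, so that $\rho_\lambda^{\mathcal A}=\rho_{\tilde\lambda}^{\mathcal A}*\varphi_{\tilde\eta}$. Placing one derivative on each factor gives
$$\theta^{\mathcal A}(\lambda)\le\frac{\eta^2}{\tilde\eta}\sum_i\|\partial_i\rho_{\tilde\lambda}^{\mathcal A}\|_1\le2\sqrt{m\,k^{\mathcal A}(\tilde\lambda)}.$$
Since $\tilde\lambda\le\lambda+1$, (16) applies at $\tilde\lambda$, and the average is $O(K^{-7})$.

*Part (b).* Condition on $X$ and $Z$. For $x'\ne X$, the average of $\varphi_\eta(Y_\lambda-Gx')$ over $G$ is a value of a Gaussian density with variance at least $1$. It is therefore at most $(2\pi)^{-m/2}$. On the other hand,
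$$q(X)\varphi_\eta(Y_\lambda-GX)=(2\pi)^{-m/2}e^{m\lambda-\iota(X)-|Z|^2/2}.$$
Bounding $1-q(X\mid Y_\lambda)$ by the posterior odds against $X$, we obtain
$$\mathbb E_G[1-q(X\mid Y_\lambda)]\le\min\{1,e^{\iota(X)+|Z|^2/2-m\lambda}\}.$$
When $\iota(X)\le m(\lambda-\Lambda)$, the right side is at most $e^{-m\Lambda/2+|Z|^2/4}$, because $\min\{1,u\}\le\sqrt u$.

Let $(X',Z')$ be a conditionally independent copy of $(X,Z)$ given $Y_\lambda$ and $G$. Since $X=X'$ implies $Z=Z'$,
$$m-k=\tfrac12\mathbb E|Z-Z'|^2\le2\,\mathbb E\bigl[|Z|^2(1-q(X\mid Y_\lambda))\bigr].$$
Now $\mathbb Ee^{|Z|^2/4}=2^{m/2}$ and $\mathbb E|Z|^2e^{|Z|^2/4}=2m\,2^{m/2}$. Hence $m-\bar k\le2m\pi_\lambda+4m(2e^{-\Lambda})^{m/2}$.

If $q(X\mid Y_\lambda)\ge1-1/(5R)$, the posterior mean is within $2/5$ of $X$, and rounding returns $X$. By Markov's inequality, the failure probability is at most $\pi_\lambda+5R(2e^{-\Lambda})^{m/2}$. Both remainders are $O(K^{-7})$. ∎

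## Appendix B: Proof of Proposition 2

*Deterministic step.* By scaling, take $\eta=1$, and put $\beta=1-r\le\tau$. The map $T$ is a gradient with $\nabla T=I+\beta(\Gamma-I)\succeq rI$, so it is a diffeomorphism of $\mathbb R^m$. For any probability density $f$, a change of variables gives
$$\mathrm{TV}(T_\#\rho_\lambda,f)=\mathbb E(1-e^{W_f})_+\le\mathbb E(-W_f)_+,\qquad W_f=\log\frac{f(T(Y_\lambda))\det\nabla T(Y_\lambda)}{\rho_\lambda(Y_\lambda)}.$$
We use three choices of $f$, together with the identity $T(Y_\lambda)-GX=Z-\beta\hat z$.

For (8), take $f=\rho_{\lambda'}$ and put $a=\beta/r$. Then
$$\frac{f(T(y))}{\rho_\lambda(y)}=r^{-m}\,\mathbb E\Bigl[\exp\Bigl(\frac{|Z|^2}2-\frac{|Z-\beta\hat z|^2}{2r^2}\Bigr)\Bigm|y\Bigr].$$
The exponent has conditional mean $-(a+a^2/2)\operatorname{tr}\Gamma$. Moreover,
$$\log\det\nabla T=m\log r+\log\det(I+a\Gamma)\ge m\log r+a\operatorname{tr}\Gamma-\tfrac12a^2\|\Gamma\|_F^2.$$
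Jensen's inequality gives $-W_f\le\frac12a^2(\operatorname{tr}\Gamma+\|\Gamma\|_F^2)$. Since $a\lesssim\tau$ for $\tau\le2$, this proves (8).

For (7), take $f=\rho_\lambda^{\mathcal A}+\rho_{\lambda'}^{\mathcal A^c}$. The heat equation gives
$$\|\rho_\lambda^{\mathcal A}-\rho_{\lambda'}^{\mathcal A}\|_1\le\int_\lambda^{\lambda'}\theta^{\mathcal A}, \tag{17}$$
so $\mathrm{TV}(f,\rho_{\lambda'})\le\Theta$. With $\chi=\mathbf 1\{X\notin\mathcal A\}$, we have $f(T(y))/\rho_\lambda(y)=\mathbb E[e^\Xi\mid y]$, where
$$\Xi=\beta\,\hat z\cdot Z-\tfrac12\beta^2|\hat z|^2+\chi\Bigl(m\tau-\tfrac12(r^{-2}-1)|Z-\beta\hat z|^2\Bigr).$$
For $\tau\le2$, we have $r^{-2}-1=2\beta+O(\beta^2)$ and $\nabla T\succeq e^{-2}I$. Therefore
$$\mathbb E[\Xi\mid y]\ge\beta|\hat z|^2-\beta\,\mathbb E[\chi(|Z|^2-m)\mid y]-O(\beta^2)\bigl(|\hat z|^2+\mathbb E[\chi|Z|^2\mid y]\bigr),$$
$$\log\det\nabla T\ge\beta\,\mathbb E[|Z|^2-m\mid y]-\beta|\hat z|^2-O(\beta^2)\|\Gamma-I\|_F^2.$$
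The first-order terms add up to
$$\beta\,\mathbb E[(1-\chi)(|Z|^2-m)\mid y]=\beta\,\Delta\rho_\lambda^{\mathcal A}(y)/\rho_\lambda(y),$$
whose mean absolute value is $\beta\theta^{\mathcal A}(\lambda)$. Since $\mathbb E\chi|Z|^2=m\,q(\mathcal A^c)$, Jensen's inequality proves (7).

For (10), take $f=\rho_\lambda$. Jensen's inequality gives $\rho_\lambda(T(y))/\rho_\lambda(y)\ge\exp((\beta-\beta^2/2)|\hat z|^2)\ge1$. If $c_i\ge0$ are the eigenvalues of $\Gamma$, then
$$\det\nabla T\ge1-\sum_i(1-c_i)_+\ge1-\sqrt m\,\|\Gamma-I\|_F.$$
Thus $\mathrm{TV}(T_\#\rho_\lambda,\rho_\lambda)\le\sqrt{m\,b^-(\lambda)}$. By (17), also $\mathrm{TV}(\rho_\lambda,\rho_{\lambda'})\le q(\mathcal A^c)+\Theta$.

*Stochastic step.* Return to general $\eta$, and put $t=e^{-2\lambda}$ and $t'=e^{-2\lambda'}$. The mean in (6) is $\mathbb E[Y_{\lambda'}\mid Y_\lambda]$, and its mean squared error is $(t-t')m-(t-t')^2J(t)$. In addition,
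$$h(Y_{\lambda'}\mid Y_\lambda)=h(Y_{\lambda'})+\tfrac m2\log(2\pi e(t-t'))-h(Y_\lambda).$$
Subtracting this entropy from the Gaussian cross-entropy gives
$$\mathrm{KL}^-=h(Y_\lambda)-h(Y_{\lambda'})-\tfrac12(t-t')J(t)=\tfrac12\int_{t'}^t(J(u)-J(t))\,du.$$
The first expression and (5) prove the KL bound in (10). Since $dJ/d\lambda=2e^{2\lambda}b^-$, the second expression is at most $(e^{2\tau}-1)\int_\lambda^{\lambda'}b^-$.

For $v^+$, note that $Y_{\lambda'}$ given $(Y_\lambda,X)$ has law $\mathcal N(r^2Y_\lambda+(1-r^2)GX,v^+I)$. Put $\gamma=1/t$ and $\gamma'=1/t'$. Let $M(\gamma)=e^{-2\lambda}(m-k)$ be the minimum mean squared error for estimating $GX$. The identity $dI(X;Y_\lambda)/d\gamma=M(\gamma)/2$ [23] gives
$$\mathrm{KL}^+=\tfrac12(\gamma'-\gamma)M(\gamma)-I(X;Y_{\lambda'}\mid Y_\lambda)=\tfrac12\int_\gamma^{\gamma'}(M(\gamma)-M(u))\,du.$$
By (5), $dM/d\lambda=-2e^{-2\lambda}b^+$, so this is at most $(e^{2\tau}-1)\int_\lambda^{\lambda'}b^+$. This proves (9). ∎

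## Appendix C: Proof of Proposition 3

Let $w_x$, $x\in\{\pm1\}^L$, be independent with density $1/(Sw^2)$ on $[a,ae^S]$, where $a=(1-e^{-S})/S$. Then $\mathbb Ew_x=1$ and $w_x\le e^S$. Put $q(x)=w_x/\sum_{x'}w_{x'}$. The values of $\iota$ lie in an interval of length $S$, so the varentropy is at most $S^2$.

Note that $L\ge8S_0$ is large. By Chebyshev's inequality, $\sum_xw_x\ge2^{L-1}$ with probability at least $3/4$. On this event, $q(x)\le2^{1-L}w_x\le1/2$.

The joint law of $X$ and its posterior depends only on $A^\top A$, so we may take $A$ to be $L\times L$. The posterior log-odds of $x$ at the observation $Ax+z$ are
$$\ell_A(x,z)=\log w_x-\log\sum_{x'\ne x}w_{x'}\exp\Bigl(z\cdot A(x'-x)-\tfrac12|A(x'-x)|^2\Bigr). \tag{18}$$

*A fixed matrix.* Let $\psi$ equal $1$ on $[u-1,u+2]$, vanish outside $[u-2,u+3]$, and be linear in between. Define
$$\mathcal F_{A,u}(w)=2^{-L}\sum_xw_x\,\mathbb E_Z\,\psi(\ell_A(x,Z)).$$
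The second term of (18) does not involve $w_x$. Integrating over $w_x$ first therefore gives $\mathbb E\mathcal F_{A,u}\le S^{-1}\int\psi=4/S$.

Let $\ell_x(y)$ denote the posterior log-odds of $x$ at the observation $y$. Then $\mathcal F_{A,u}=2^{-L}\int\sum_xw_x\varphi(y-Ax)\psi(\ell_x(y))\,dy$. For almost every value of $w_v$,
$$\frac{\partial\mathcal F_{A,u}}{\partial w_v}=2^{-L}\int\varphi(y-Av)\Bigl[\psi(\ell_v)+\psi'(\ell_v)-\sum_{x\ne v}e^{\ell_x}\psi'(\ell_x)\Bigr]dy.$$
The atoms of posterior mass at most $1/2$ have odds summing to at most $2$. There is at most one other atom, and it contributes at most $e^{S+3}$. Hence changing $w_v$ changes $\mathcal F_{A,u}$ by at most $c_v=2^{-L}e^{2S+4}$.

McDiarmid's inequality [24] bounds the probability of an upward deviation $t$ by $\exp(-2t^2/\sum_vc_v^2)$. Since $S\le L/8$,
$$\Pr[\mathcal F_{A,u}>5/S]\le\exp\bigl(-2^{L+1}e^{-4S-8}/S^2\bigr)\le\exp(-e^{L/10}). \tag{19}$$

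*All matrices.* In the space $\mathbb R^{L\times L}$, consider the hyperplanes
$$(A(x'-x))_i=jL^{-4},\qquad x\ne x',\quad 1\le i\le L,\quad j\in\mathbb Z,\ |j|\le4L^5.$$
There are $M=e^{O(L)}$ of them. They cut the space into at most $(2M+1)^{L^2}=e^{O(L^3)}$ faces of all dimensions. Choose one representative in each face. By (19) and a union bound, some $w$ satisfies $\sum_xw_x\ge2^{L-1}$ and $\mathcal F_{\tilde A,u}\le5/S$ for all representatives $\tilde A$ and all integers $|u|\le S$. Fix this $w$.

Let $A$ have representative $\tilde A$, and let $|z|\le L$. For each pair $x\ne x'$, one of two cases occurs.

- Both $A(x'-x)$ and $\tilde A(x'-x)$ have a coordinate exceeding $4L$ in absolute value. Then both exponents in (18) are at most $-4L^2$.
- All coordinates of both vectors lie in $[-4L,4L]$, and corresponding coordinates differ by at most $L^{-4}$. Then the exponents differ by at most $5L^{-2}\le1/2$.

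Thus $e^{-\ell_{\tilde A}}\le e^{1/2}e^{-\ell_A}+2^Le^{S-4L^2}$, and the same holds with the matrices exchanged. In particular, $\ell_A\in[u,u+1]$ implies $\ell_{\tilde A}\in[u-1,u+2]$. We conclude that
$$\Pr\bigl[\ell_A(X,Z)\in[u,u+1]\bigr]\le2\mathcal F_{\tilde A,u}+\Pr[|Z|>L]\le\frac{10}S+\frac1L\le\frac{11}S.\qquad∎$$

## Appendix D: Proof of Proposition 4

Translate so that $f=0$. For a fixed index $x$, write $p=p(x)$, $\varphi_x=\varphi(\cdot-a_x)$, $p'=p\varphi_x/\rho$ and $d=|a_x|$.

Choose $v$ with $|v|\le1$ and $v\cdot a_x=\min\{d,1\}$. The expectations of $\cos(v\cdot U)$ under $\varphi$ and $\rho$ differ by
$$e^{-|v|^2/2}\sum_{x'}p(x')\bigl(1-\cos(v\cdot a_{x'})\bigr),$$
and this is at most $\|\rho-\varphi\|_1\le2\delta$. All summands are nonnegative, so
$$p\min\{1,d^2\}\lesssim\delta. \tag{20}$$

*Second moment.* Suppose that $p\ge3/8$. Using $\varphi_x/\rho\le1/p$, the triangle inequality and (20), we get
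$$\mathbb E(p'-p)^2=p^2\int\frac{(\varphi_x-\rho)^2}\rho\le4\,d_H(\varphi_x,\rho)^2\lesssim\min\{1,d^2\}+\delta^2\lesssim\delta. \tag{21}$$

*Sixth moment.* We claim that
$$\sum_x\mathbb E\bigl(p'(x)-p(x)\bigr)^6\lesssim\delta^2. \tag{22}$$
The set $\mathcal B=\{\rho/\varphi\notin[1/2,2]\}$ has $\rho(\mathcal B)\lesssim\delta^2$, and it contributes at most $2\rho(\mathcal B)$ to (22). Outside $\mathcal B$, write
$$p'-p=p\,\frac{\varphi_x-\varphi}\rho+p\,\frac{\varphi-\rho}\rho.$$
Summed over $x$, the second term contributes $\lesssim\int_{\mathcal B^c}(\varphi-\rho)^2/\rho\lesssim\delta^2$. Put $\xi=\varphi_x/\varphi$, and note that $p\xi\le2$ outside $\mathcal B$. The first term then contributes at most a constant times
$$Q_x=\int\varphi\,p^6(\xi-1)^6\,\mathbf 1\{p\xi\le2\}.$$

If $d\le1$, then $\int\varphi\,(\xi-1)^6\lesssim d^6$, so $Q_x\lesssim p\delta^2$ by (20).

If $d>1$, then $p\lesssim\delta$, and $Q_x\le p^6+Q_x'$ with $Q_x'=\int\varphi\,(p\xi)^6\mathbf 1\{p\xi\le2\}$. When $5d^2\le\log(1/p)$, we have $Q_x'\le p^6e^{15d^2}\le p^3\lesssim p\delta^2$.

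In the remaining case, $d>1$ and $5d^2>\log(1/p)$. Under $\varphi_x$, the variable $\log(p\xi)$ has law $\mathcal N(\log p+d^2/2,d^2)$. Its density $\gamma$ satisfies
$$(\log\gamma)'(u)=\frac12-\frac{u+\log(1/p)}{d^2}\ge-u_+-\frac92.$$
Hence $\gamma(u)\lesssim e^{-9u/2}\gamma(u')$ whenever $u\le\log2$ and $u'\in[1,2]$. It follows that
$$Q_x'=p\int_{-\infty}^{\log2}e^{5u}\gamma(u)\,du\lesssim p\int_1^2\gamma\le p\int_{\mathcal B}\varphi_x,$$
because $p\xi\ge e$ implies $\rho>2\varphi$. Summing the three cases over $x$ gives $\sum_xQ_x\lesssim\delta^2+\rho(\mathcal B)$, which proves (22).

*The potential.* Since $\mathbb Ep'=p$, the increment for $x$ is the expectation of $\Phi(p')-\Phi(p)-\Phi'(p)(p'-p)$. This remainder is at most $(p'-p)^2$. If $p\notin[3/8,7/8]$, it vanishes unless $|p'-p|\ge1/8$, and so it is at most $8^4(p'-p)^6$. These atoms contribute $O(\delta^2)$ in total by (22). At most two atoms remain, and each contributes $O(\delta)$ by (21). ∎

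## Appendix E: Proof of (15)

The distribution function of one source coordinate differs from $F$ by at most $1/(2B)$, and all atoms are $O(\sqrt{\log B})$ in absolute value. Integrating the difference, including the Gaussian tails, shows that the $1$-Wasserstein distance to $\mathcal N(0,1)$ is $O(\sqrt{\log B}/B)$.

Suppose first that $\eta\ge B^{-1/4}$. Put $\underline\eta=\min\{1,\eta\}$ and $\psi(x)=e^{-(x-y)^2/(2\eta^2)}$. Under either law, the posterior mean is $\mathbb E[X\psi(X)]/\mathbb E\psi(X)$. For $|y|\le2\sqrt{1+\eta^2}$, both $\psi$ and $x\psi(x)$ are $O(1/\underline\eta)$-Lipschitz. Under the Gaussian law, the denominator is
$$\frac\eta{\sqrt{1+\eta^2}}\,e^{-y^2/(2(1+\eta^2))}\gtrsim\underline\eta,$$
and the ratio is at most $2$ in absolute value. The two posterior means therefore differ by $O(\sqrt{\log B}/(B\underline\eta^2))=O(B^{-1/5})$.

Suppose next that $\eta<B^{-1/4}$. Then $|y|\le3$, and some atom lies within $O(1/B)$ of $y$. The atoms farther than $B^{-1/5}$ from $y$ thus have total posterior mass at most $B\exp(-B^{1/10}/4)$. Hence $|D_\eta(y)-y|\lesssim B^{-1/5}$. Since also $|y-y/(1+\eta^2)|\le3B^{-1/2}$, the bound follows. ∎
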